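# Routing Is Bin Packing: The Exact Optimal Sparsity of Mixture-of-Experts on Compositional Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments indicate that a Sparse Mixture-of-Experts (SMoE) must activate more experts when a task combines more skills. We determine how many, for skills drawn at random and models of any depth with arbitrary finite-precision experts. Give each skill value a size, the logarithm of its frequency rank relative to the capacity of one expert. We prove that a model activating $k$ of $T$ experts can use only a set of values whose sizes pack into $k$ bins of capacity $\log T$, up to lower-order terms. One layer attains this limit. For equally frequent skills the law is a staircase: if the skill library fills $R$ experts, composing $M$ skills takes $R^{\lceil M/k\rceil}$ experts. Activating one expert fewer than the number of skills therefore squares the number of experts required. We also obtain exact limiting errors, the law for Zipf frequencies, the cost of sparse training, and a finite-size bound that holds against a router that knows every skill.

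## 1 Introduction

An SMoE [1] stores many experts and consults a few on each input. Zhao et al. [2] studied how many it should consult on compositional tasks. In their experiments, the best number $k$ tracked the number $M$ of skills being combined. Their explanation balances an estimation error against an approximation error of order $N^2/k$ for a library of $N$ skills. That approximation error is adopted as a definition, under an assumed assignment of tasks to experts.

Proving a necessary number of active experts is harder, because nothing forces an expert to correspond to a skill. Experts may hold coded mixtures of skills, and early layers may tell later layers where to look. Counting routes does not settle the matter either. With $k=M-1$, about $N^{1+1/(M-1)}$ experts already provide a separate route for every composition. This leaves the question: **how many experts must be active to compose $M$ skills, when the model may store and route in any way?**

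Our contributions are as follows.

- **A packing law (Theorem 1).** For every composition rule and every frequency distribution, the skill values that a model can use are characterized by bin packing.
- **A sharp threshold at $k=M$ (Corollary 3).** Suppose the library fills $R$ experts and the model has $R^\tau$, with $1<\tau<2$. Then $M$ active experts compose $M$ skills perfectly, while $M-1$ perform at chance on a product task.
- **A finite-size bound (Theorem 2).** The count $R^{\lceil M/k\rceil}$ is tight up to a constant for fixed $M$ and $k$, even with an all-knowing router. The bound remains nontrivial when $M$ and $k$ are small powers of $R$.
- **Frequency and training (Corollaries 4 and 5).** We find the limiting accuracy under Zipf's law, and show that the number of sparse updates obeys the same staircase as the number of experts.

## 2 Related Works

**Compositional Generalization.** SRAVEN [3] and Skill-Mix [4], the benchmarks used in [2], control difficulty through the number of rules or skills combined. Experiments with dynamic routing find that harder inputs [5] and rarer tokens [6] receive more experts. Both effects appear in our law.

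**Theoretical Understanding of Mixture-of-Experts.** The closest lower bound is due to Boix-Adserà and Rigollet [7]. For Gaussian inputs, they separate two one-layer models when the student has fewer expert configurations than the teacher. For a teacher activating $M$ of $R$ experts, this criterion corresponds to $T\gtrsim R^{0.99M/k}$. Our input model is discrete, and in it we obtain the exact exponent at any depth. In particular, our separation holds even when the student has far more configurations than the teacher.

Other recent work counts linear regions [8], optimizes risk upper bounds over $k$ [9], proves oracle inequalities [10], separates Top-1 routing from local mixtures [11], and constructs task-specific experts for key–value tables [12].

**Lower Bounds for Data Structures.** We treat an SMoE as a static cell-probe data structure whose cells are its experts. Our proof builds on cell sampling [13, 14] and on the Katz–Trevisan argument for locally decodable codes [15]. Recent improvements to cell sampling [16, 17, 18] need queries with nearly independent answers, whereas compositions have dependencies among as few as four queries.

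Indexability theory [19] gives trade-offs for set queries when blocks hold uncoded items, and our upper bounds use that standard kind of replication. For parities computed as the XOR of two linear cells, the exponent $\lceil M/2\rceil$ follows from an isoperimetric inequality of Rashtchian and Raynaud [20]. We know of no earlier tight trade-off for general $k$ with coding and adaptivity.

Our new step is to sample groups of experts and prove a packing inequality for the resulting thresholds. The grouping is a Dilworth truncation [21], the thresholds are analogous to expectation thresholds [22], and the estimator is that of Horvitz and Thompson [23]. The form of Theorem 1(a) is inspired by junta approximation in communication complexity [24].

## 3 Theoretical Analysis

### 3.1 Preliminaries

Logarithms are base two unless marked.

**Compositional Learning.** There are $N$ skills $t_1,\dots,t_N:\mathcal X\to\Sigma$, with $\mathcal X$ and $\Sigma$ finite and $|\Sigma|\ge2$. An *entry* is a pair $\alpha=(i,x)$, and its value is $Z_\alpha=t_i(x)$. The *library* $Z$ consists of these $n=N|\mathcal X|$ values, drawn i.i.d. from a law $\mu$.

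An input $a=(a_1,\dots,a_M)$ names $M$ entries. They are independent of each other and of $Z$, with $a_j\sim\pi_j$. Put $V_j=Z_{a_j}$. The label is $G_a(V)$ for a known rule $G_a$. This is an instance of the data model of [2]. We use three examples, each with $\mu$ uniform.

- *Product:* $\Sigma$ is a group and the label is $V_M\cdots V_1$. For a permutation group, this is nested function composition.
- *Tuple:* the label is $V$, so every component must be right, as in SRAVEN.
- *Sum:* $\Sigma=\{\pm1\}$ and the label is $M^{-1/2}\sum_jV_j$.

**Sparse Mixture-of-Experts.**

**Definition 1.** An SMoE has $T$ experts of $b$ bits each and a shared block of $b_0$ bits. Their contents are arbitrary functions of $Z$. On input $a$, the model reads the shared block, activates at most $k$ experts one after another, and outputs $\hat y$ in a finite set $\mathcal Y$. Each choice of expert, and the output, may be any function of $a$ and of everything read so far.

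The shared block holds all trained router, attention and embedding weights. Any depth is allowed, with $k$ counting the distinct experts activated over all layers and tokens. Our lower bounds extend to randomized models by conditioning on the seed. Errors are averaged over $Z$ and $a$. We assume $b\ge M\lceil\log|\Sigma|\rceil$ throughout.

**Complexity Metrics.** Fix $\beta\in[0,1]$ and allow $b_0\le bT^\beta$. Let $\mathrm{rk}_j(\alpha)$ be the rank of $\alpha$ when entries are sorted by decreasing $\pi_j$.

**Definition 2.** The *size* of position $j$ in input $a$ is
$$s_j(a)=\max\{0,\ \log_T(\mathrm{rk}_j(a_j)/b)\}.$$
For real $\varepsilon$, a set $A\subseteq[M]$ is *$(\ell,\varepsilon)$-packable* if the positions $j\in A$ with $s_j(a)>\beta+\varepsilon$ can be split into at most $\ell$ groups, each of total size at most $1+\varepsilon$.

The positions left out of the packing are those frequent enough to be kept in the shared block.

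### 3.2 Approximation Error Analysis

For $A\subseteq[M]$, let $V^A$ be $V$ with every coordinate outside $A$ replaced by a fresh independent draw from $\mu$. We write $\mathrm{TV}$ for the total variation distance between laws.

**Theorem 1 (Packing law).** *Fix $M,k,\Sigma,\mathcal Y$ and $\varepsilon\in(0,1)$. The following hold for all sufficiently large $T$, uniformly in $n,b,\beta,\mu$ and the $\pi_j$.*

*(a) For every SMoE there is a random set $A\subseteq[M]$, defined jointly with $(Z,a)$, such that*
$$\mathrm{TV}\big((\hat y,V),(\hat y,V^A)\big)=O\big(1/\sqrt{\log T}\big).$$
*The set $A$ is $(\ell,\varepsilon)$-packable, where $\ell\le k$ is the number of experts activated on $a$.*

*(b) For each $a$, choose $\ell(a)\le k$ and an $(\ell(a),-\varepsilon)$-packable set $A(a)$. Any function of $a$ and $(V_j)_{j\in A(a)}$ is computed exactly by a one-layer SMoE that activates at most $\ell(a)$ experts on $a$.*

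Part (a) says that the model performs as if every value outside a packable set had been redrawn without its knowledge. The model can append the identity of $G_a$ to its output, so the statement also covers rules that vary with the input.

The proof is in Appendix A. Informally, a route *owns* a position if some part of the route is strongly associated with the entry requested there. An unowned position can be served from a small random sample of experts. That sample is too small to describe the library, so the model knows almost nothing about the value. Information inequalities then show that the owned positions can be packed.

The next theorem is non-asymptotic and removes all limits on the router. An *oracle router* sees $Z$ and $a$, selects at most $k$ experts, and sends $g$ further bits, such as gate values. The output is any function of $a$, the shared block, the selection, those bits, and the selected experts' contents. Definition 1 is a special case with $g=0$.

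**Theorem 2.** *Let $\mu$ be uniform on $2^d$ values, and let $a$ be a uniform $M$-tuple of distinct entries. Let the label $G(V)$ be injective in each argument when the others are fixed, as in the product and tuple tasks. Put $R=nd/b$, and assume*
$$b\ge d\ge2\big(M\lceil\log n\rceil+k\lceil\log(T+1)\rceil+g+1\big),\qquad b_0\le \frac{nd}{128M^2}.$$
*Every oracle-routed model with accuracy at least $1/2$ satisfies*
$$T>\frac18\left(\frac{R}{3072\,M^3k^4}\right)^{\lceil M/k\rceil}.$$
*Conversely, if $u=\lceil M/k\rceil$ and $b\ge ud$, then $\lceil2uR\rceil^{u}$ experts and a fixed router give zero error.*

The proof is in Appendix B.

### 3.3 Optimal Sparsity Analysis

The corollaries below are proved in Appendix C. In each, $M$, $k$ and $\Sigma$ are fixed.

**$M$ and $T$ Dependence (Task Complexity and Total Experts).**

**Corollary 3 (Staircase).** *Let each $\pi_j$ be uniform, and let $R=n/b\to\infty$. Suppose $T=R^{\tau+o(1)}$ for a non-integer $\tau>1$, and $b_0\le nR^{-\gamma}$ for a fixed $\gamma\in(0,1)$. Put $q=\lfloor\tau\rfloor$ and $Q=\min\{M,kq\}$. The best performance over all SMoEs has the following limits, each attained by one layer.*

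| Task | Measure | Limit |
|---|---|---|
| Product | accuracy | $1$ if $kq\ge M$, otherwise $1/\lvert\Sigma\rvert$ |
| Tuple | accuracy | $\lvert\Sigma\rvert^{-(M-Q)}$ |
| Sum | mean squared error | $1-Q/M$ |

The least activation that gives vanishing error is therefore
$$k^*=\left\lceil\frac{M}{\lfloor\tau\rfloor}\right\rceil .$$
For $1<\tau<2$ this is exactly $M$, the relation observed in [2]. Growing the model from $R^{1.01}$ to $R^{1.99}$ experts does not change the limiting error. Multiplying $b$ by a constant leaves $\tau$ unchanged, so the separation between $k=M$ and $k=M-1$ also holds at equal active parameter count.

**Frequency Dependence (Power-Law Skills).** With unequal frequencies, the number of experts that an input needs is a bin-packing number. Total size does not determine it. For $\beta=0$, sizes $(0.6,0.6,0.6)$ need three experts, while $(0.9,0.45,0.45)$ need two.

**Corollary 4 (Zipf's law).** *Let $\pi_j(\alpha)\propto1/\mathrm{rk}_j(\alpha)$ and $n\to\infty$. Suppose $b,b_0\le n^{o(1)}$ and $T=n^{\tau+o(1)}$ with $\tau>0$. The best accuracy on the product task tends to $P+(1-P)/|\Sigma|$. Here $P$ is the probability that $M$ independent uniform numbers in $[0,1]$ fit into $k$ bins of capacity $\tau$.*

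**$m$ Dependence (Amount of Training).** A *sparse update* rewrites the shared block and at most $k$ experts, in any way. A gradient step on one example is such an update.

**Corollary 5.** *In Corollary 3, suppose the weights come from a library-independent initialization and $m=R^{\eta+o(1)}$ sparse updates, for a non-integer $\eta>1$. Then the limits in the table cannot be beaten with $q$ replaced by $\lfloor\min\{\tau,\eta\}\rfloor$. If $b=R^{o(1)}$, the resulting limit for the tuple task is attained from $m$ i.i.d. labelled examples, with one update each.*

With $k=M$, nearly linearly many examples thus suffice to solve compositions that almost never occurred in training. With $k<M$, nearly quadratically many updates are necessary, even for a model with many more experts.

## 4 Conclusion

For random skill libraries, the optimal sparsity of an SMoE is the solution of a bin-packing problem. Coding across experts and adaptive routing across layers do not enlarge the sets of skill values that a model can use.

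The results have limits. They concern finite-precision models and large numbers of experts, and the convergence rate in Theorem 1 is slow. The operands are named in the input, so we do not cover multi-hop retrieval in which one value addresses the next in a large table. We also do not explain why activating too many experts can harm a pretrained model, as reported in [2].

## Appendix A: Complete Proof of the Main Result

Implicit constants depend only on $M,k,|\Sigma|,|\mathcal Y|$ and $\varepsilon$. Put $\delta=(\log T)^{-1/2}$ and $\Gamma=(\log T)^3$. The three lemmas we use are proved at the end of this appendix.

### Proof of Theorem 1(a)

**Step 1: Reduction to uniform inputs.** Each $\pi_j$ is a mixture of uniform laws on initial segments of its rank order. A uniform law on more than $bT^2$ entries is in turn a mixture of uniform laws on sets of exactly $bT^2$ entries.

By convexity of total variation, we may assume that $a_j$ is uniform on a set $D_j$ of size $n_j\le bT^2$. Sizes still refer to the original $\pi_j$, and
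$$n_j=bT^2\quad\text{or}\quad s_j(a)\le\max\{0,\log_T(n_j/b)\}.\tag{1}$$
The sets $D_j$ may overlap.

Call $j$ *exempt* if $n_j\le bT^{\beta+\varepsilon}$. Since $\beta+\varepsilon<2$, an exempt position has $s_j(a)\le\beta+\varepsilon$. Number the other positions $1,\dots,M'$ so that $n_1\ge\dots\ge n_{M'}$.

**Step 2: Ownership.** Fix $Z$. The *route* $U(a)\subseteq[k]\times[T]$ is the set of pairs $(t,u_t)$, where $u_t$ is the $t$-th expert activated. For nonempty $C\subseteq[k]\times[T]$ with $|C|\le k$, define
$$p(C)=\Pr_a[C\subseteq U(a)],\qquad p_{j,\alpha}(C)=\Pr_a[C\subseteq U(a)\mid a_j=\alpha],$$
$$\rho_\lambda(C)=\max_{\mathcal Q}\prod_{B\in\mathcal Q}\lambda\,p(B),$$
where $\mathcal Q$ ranges over partitions of $C$. Below, $B$ and $C$ always range over such sets. Since $|U(a)|\le k$,
$$\sum_Cp(C)\le2^k,\qquad\sum_Cp_{j,\alpha}(C)\le2^k,\qquad\sum_{B\supseteq C}p(B)\le2^kp(C).\tag{2}$$
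Every partition has at least one part, so
$$\rho_{\lambda'}(C)\le(\lambda'/\lambda)\,\rho_\lambda(C)\qquad\text{for }\lambda'\le\lambda.\tag{3}$$

Let $\mathrm{Own}_\theta$ be the set of $j\le M'$ for which some $C\subseteq U(a)$ satisfies
$$p_{j,a_j}(C)\ge\rho_{\theta n_j/b}(C).$$
This set grows as $\theta$ decreases. Hence some $\theta\in\{\Gamma^{-2i}:0\le i<\lceil1/\delta\rceil\}$ satisfies
$$\Pr_{Z,a}\big[\mathrm{Own}_\theta\ne\mathrm{Own}_{\theta/\Gamma^2}\big]\le M\delta.\tag{4}$$
Fix this $\theta$, and write $\mathrm{Own}=\mathrm{Own}_\theta$ and $\lambda_j=\theta n_j/b$. Since $\theta=T^{-o(1)}$, we have
$$c_j:=\log_T\lambda_j=\log_T(n_j/b)-o(1)>0\qquad(j\le M').$$

**Step 3: Owned positions can be packed.** For fixed $Z$, pad the route with a dummy symbol to a tuple $(u_1,\dots,u_k)$, and apply Lemma 6.

For $i\in\mathrm{Own}$, let $J_i\subseteq[\ell]$ be the set of time steps in a witness $C$. Taking logarithms in the definition of ownership gives exactly hypothesis (8) of Lemma 7. So, with probability $1-O(T^{-\delta})$, the numbers $(c_i)_{i\in\mathrm{Own}}$ fit into $\ell$ bins of capacity $1+O(\delta)$.

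On this event, no owned position has $n_i=bT^2$. By (1), the union of $\mathrm{Own}$ and the exempt positions is then $(\ell,\varepsilon)$-packable. Let $A$ be that union on this event, and let $A=\emptyset$ otherwise.

**Step 4: A short sketch of the model.** Fix $j\le M'$ and put $r=\lambda_j/\Gamma$, which is at least $1$ for large $T$. Given $Z$, sample each set $B$ independently with probability $\min\{1,rp(B)\}$. Let $\Omega$ be the union of the sampled sets.

If $C\subseteq\Omega$, then $C$ has a partition whose parts lie in distinct sampled sets. A union bound and (2) give
$$\Pr[C\subseteq\Omega\mid Z]\le\sum_{\mathcal Q}\prod_{B\in\mathcal Q}2^krp(B)=O(\rho_r(C)).\tag{5}$$

Call $C$ *solid* if $rp(C)=\rho_r(C)$. The sketch $W$ consists of:

1. the shared block, the sampled sets, and the contents of the experts named in $\Omega$;
2. all pairs $(C,p(C))$ with $C\subseteq\Omega$ solid;
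3. all triples $(i,\alpha,C)$ with $i\le j$, $\alpha\in D_i$, $C\subseteq\Omega$ and $p_{i,\alpha}(C)\ge\rho_{\lambda_i}(C)$.

By (2) and (5), the expected number of sets in items 1 and 2 is $O(r)$. For $i\le j$ we have $r\le\lambda_i$. By (2), (3) and (5), the expected number of triples is therefore
$$O\Big(\sum_{i\le j}\sum_{\alpha\in D_i}\sum_C\frac r{\lambda_i}\,p_{i,\alpha}(C)\Big)=O\Big(\sum_{i\le j}\frac{n_ir}{\lambda_i}\Big)=O(n_j/\Gamma).$$

A random subset of a fixed $S$-element set, with expected size at most $x$, has entropy at most $x\log(e+eS/x)$. This follows from subadditivity and concavity of entropy.

Each $p(C)$ is a multiple of $1/\prod_in_i$, so the sets and pairs in items 1 and 2 come from a universe of size $(bT)^{O(1)}$. The triples come from a universe of size at most $n_jT^{O(1)}$, because $n_1\le T^2n_j$. Also $b_0\le n_jT^{-\varepsilon}$ and $rb\le n_j/\Gamma$. Therefore
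$$H(W)\le b_0+O\big(r(b+\log T)\big)+O\Big(\frac{n_j\log T}{\Gamma}\Big)=O\Big(\frac{n_j}{\log^2T}\Big).\tag{6}$$

**Step 5: An unowned value is unknown.** Colour the entries with $\omega=\lceil\log T\rceil$ colours. Say that $a$ has a *clash* if some $a_i$ with $i\ne j$ has the colour of $a_j$. Under a uniformly random colouring, a clash has probability at most $M/\omega+M/n_j=O(\delta)$. Fix a colouring that achieves this bound. Let $Z^{-\alpha}$ be the library restricted to colours other than that of $\alpha$.

Fix $y\in\mathcal Y$, $A_0\subseteq[j-1]$ and $v\in\Sigma^{M-1}$. Define
$$\phi(a)=\mathbf 1\{\hat y=y,\ \mathrm{Own}\cap[j]=A_0,\ V_{-j}=v,\ \text{no clash}\},\qquad F_\alpha=\mathbb E_a[\phi(a)\mid a_j=\alpha].$$
Both depend on $Z$. We estimate $F_\alpha$ from the sketch.

Let $\mathcal P(a)$ be the first partition of $U(a)$, in a fixed order, that maximizes $\prod_Brp(B)$. In a maximizing partition, no subfamily can be replaced by a better partition of its union. Thus
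$$\prod_{B\in\mathcal J}rp(B)=\rho_r\Big(\bigcup\mathcal J\Big)\qquad\text{for all nonempty }\mathcal J\subseteq\mathcal P(a).\tag{7}$$
For the same reason, every maximizing partition consists of solid sets. Put
$$X_a=\prod_{B\in\mathcal P(a)}\frac{\mathbf 1\{B\text{ is sampled}\}}{\min\{1,rp(B)\}},\qquad\widehat F_\alpha=\mathbb E_a[\phi(a)X_a\mid a_j=\alpha].$$

*The estimate $\widehat F_\alpha$ is a function of $(W,Z^{-\alpha})$.* For each $a$ with $a_j=\alpha$ and no clash, run the model using item 1. If the route leaves $\Omega$, then $X_a=0$. Otherwise we learn $U(a)$ and $\hat y$. Items 1 and 2 determine $\mathcal P(a)$ and $X_a$. Item 3 determines $\mathrm{Own}\cap[j]$, and $Z^{-\alpha}$ determines $V_{-j}$.

*The estimate is accurate.* Split $\phi=\phi_1+\phi_2$, where $\phi_1=\phi\cdot\mathbf 1\{j\notin\mathrm{Own}_{\theta/\Gamma^2}\}$. Suppose $a_j=\alpha$ and $\phi_1(a)=1$. Since $\lambda_j/\Gamma^2=r/\Gamma$, every $C\subseteq U(a)$ satisfies
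$$p_{j,\alpha}(C)<\rho_{r/\Gamma}(C)\le\rho_r(C)/\Gamma.$$
By (7) and Lemma 8, the $\phi_1$ part of $\widehat F_\alpha$ is unbiased given $Z$, with variance at most $2^k/\Gamma$.

The $\phi_2$ part is nonnegative and unbiased, so its expected absolute error is at most twice its mean. Moreover, $\phi_2$ is supported on the event in (4). Hence
$$\frac1{n_j}\sum_{\alpha\in D_j}\mathbb E|\widehat F_\alpha-F_\alpha|\le\sqrt{2^k/\Gamma}+2M\delta=O(\delta).$$
The same bound holds for $\widetilde F_\alpha=\min\{1,\widehat F_\alpha\}$.

*The sketch carries little information about a typical entry.* Library values are independent, so the sum of $I(Z_\alpha;W,Z^{-\alpha})$ over one colour class is at most $H(W)$. By (6),
$$\frac1{n_j}\sum_{\alpha\in D_j}I(Z_\alpha;W,Z^{-\alpha})\le\frac{\omega H(W)}{n_j}=O(\delta^2).$$
Apply Pinsker's inequality to the $[0,1]$-valued function $\widetilde F_\alpha$ of $(W,Z^{-\alpha})$, average over $\alpha$, and then replace $\widetilde F_\alpha$ by $F_\alpha$. For every $z\in\Sigma$, this gives
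$$\Big|\mathbb E\big[\phi(a)(\mathbf 1\{V_j=z\}-\mu(z))\big]\Big|=\Big|\frac1{n_j}\sum_{\alpha\in D_j}\mathbb E\big[F_\alpha(\mathbf 1\{Z_\alpha=z\}-\mu(z))\big]\Big|=O(\delta).$$

Sum over the boundedly many choices of $y,A_0,v,z$, and add the probability of a clash. We conclude that resampling $V_j$ whenever $j\notin\mathrm{Own}$ changes the law of $(\hat y,\mathrm{Own}\cap[j],V)$ by $O(\delta)$ in total variation.

**Step 6: Resampling all unowned values.** Let $V^{(j)}$ be $V$ with the coordinates in $[j]\setminus\mathrm{Own}$ resampled. To both laws compared in Step 5, apply the random map that resamples the coordinates in $[j-1]\setminus\mathrm{Own}$ and then discards $\mathrm{Own}\cap[j]$. This cannot increase total variation, so
$$\mathrm{TV}\big((\hat y,V^{(j-1)}),(\hat y,V^{(j)})\big)=O(\delta).$$
Sum over $j\le M'$. Outside the failure event of Step 3, which has probability $O(T^{-\delta})=O(\delta)$, we may take $V^{(M')}=V^A$. ∎

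### Proof of Theorem 1(b)

Put $d=\lceil\log|\Sigma|\rceil$. Values of size at most $\beta-\varepsilon$ occupy at most $MdbT^{\beta-\varepsilon}$ bits, so they fit in the shared block for large $T$.

Cut the rank order of each position into consecutive shards of $\lfloor b/(Md)\rfloor$ entries. The shard containing $a_j$ has index $i_j\le(2Md+1)T^{s_j(a)}$. Put $X=(2Md+1)^MT^{1-\varepsilon}$.

Create an expert for every nonempty $S\subseteq[M]$ and every tuple $(i_j)_{j\in S}$ of shard indices with $\prod_ji_j\le X$. It stores those shards, which take at most $b$ bits. The number of experts is at most $2^MX(1+\ln X)^{M-1}=o(T)$.

Each group in a packing of $A(a)$ has total size at most $1-\varepsilon$, so it corresponds to one of these experts. A fixed router activates them with equal gates. Each expert outputs one-hot codes of its requested values, in coordinates reserved for their positions. A fixed readout recovers $(V_j)_{j\in A(a)}$ from the gated sum and the shared block, and applies the desired function. ∎

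### Lemmas

**Lemma 6.** *Let $a_1,\dots,a_M$ be independent and finitely valued. Let $u=(u_1,\dots,u_k)$ be a function of $a$, with each $u_t$ taking at most $T+1$ values. Write $P$ for probability mass functions evaluated at the realized values, and put*
$$h(J)=-\log_TP(u_J),\qquad I_i(J)=\log_T\frac{P(u_J\mid a_i)}{P(u_J)}.$$
*With probability $1-O(T^{-\delta})$, the following hold for all $t\in[k]$, $S\subseteq[M]$ and $J,J',J_i\subseteq[k]$:*

- *(i) $h(\{t\})\le1+\delta$;*
- *(ii) $h(J\cup J')+h(J\cap J')\le h(J)+h(J')+\delta$;*
- *(iii) $\sum_{i\in S}I_i(J_i)\le h(\bigcup_{i\in S}J_i)+\delta$.*

*Proof.* We use Markov's inequality and a union bound over the boundedly many choices. For (i), $\mathbb E[1/P(u_t)]\le T+1$. For (ii),
$$\mathbb E\,\frac{P(u_J)P(u_{J'})}{P(u_{J\cup J'})P(u_{J\cap J'})}\le\sum_{u_{J\cup J'}}\frac{P(u_J)P(u_{J'})}{P(u_{J\cap J'})}\le1.$$
For (iii), put $J=\bigcup_{i\in S}J_i$. Independence gives $P(u_J,a_S)\le\prod_{i\in S}P(a_i)$. By Bayes' rule,
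$$\mathbb E\Big[P(u_J)\prod_{i\in S}\frac{P(u_{J_i}\mid a_i)}{P(u_{J_i})}\Big]\le\sum_{u_J}P(u_J)\sum_{a_S}\prod_{i\in S}P(a_i\mid u_{J_i})=1.\qquad∎$$

**Lemma 7 (Packing).** *Suppose $h$ and the $I_i$ satisfy (i)–(iii). For each $i\in S\subseteq[M]$, let $c_i\ge0$ and let $J_i\subseteq[k]$ be nonempty, with*
$$I_i(J_i)\ge h(J_i)-\sum_{B\in\mathcal Q}\big(h(B)-c_i\big)\qquad\text{for every partition }\mathcal Q\text{ of }J_i.\tag{8}$$
*Then $(c_i)_{i\in S}$ fits into $|\bigcup_{i\in S}J_i|$ bins of capacity $1+(Mk+M+1)\delta$.*

*Proof.* We use induction on $|S|$, the empty case being trivial. Join two indices when their sets $J_i$ intersect. If this graph is disconnected, its components have disjoint unions, and we pack them separately.

Suppose it is connected. Put $J=\bigcup_{i\in S}J_i$ and $c=\min_{i\in S}c_i$. We claim that
$$\sum_{i\in S}c_i-c\le|J|(1+\delta-c)+M(k+1)\delta.\tag{9}$$
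Given (9), remove an item of size $c$ and pack the rest into $|J|$ bins by induction. The lightest bin has load at most $1+\delta-c+M(k+1)\delta$, so the removed item fits there.

To prove (9), choose a partition $\mathcal P$ of $J$ that minimizes $\sum_{B\in\mathcal P}(h(B)-c)$. For a union $Y$ of its blocks, define
$$f(Y)=h(Y)-\sum_{B\in\mathcal P,\ B\subseteq Y}\big(h(B)-c\big).$$
Merging the blocks of $Y$ cannot improve $\mathcal P$, so $f(Y)\ge c$ for nonempty $Y$. The subtracted sum is additive over blocks. Hence (ii) gives, for intersecting unions of blocks $Y$ and $Y'$,
$$f(Y\cup Y')\le f(Y)+f(Y')-c+\delta.\tag{10}$$

Let $J_i^+$ be the union of the blocks that meet $J_i$. Add these blocks to $J_i$ one at a time, using (ii) at each step. With sums over these blocks, we get
$$h(J_i^+)\le h(J_i)+\sum_B\big(h(B)-h(B\cap J_i)\big)+k\delta.$$
The sets $B\cap J_i$ partition $J_i$, and $c_i\ge c$. Therefore (8) gives
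$$f(J_i^+)\le h(J_i)-\sum_B\big(h(B\cap J_i)-c\big)+k\delta\le I_i(J_i)-(c_i-c)+k\delta.$$

Order the sets $J_i^+$ so that each after the first meets the union of the earlier ones. Applying (10) repeatedly, and then (iii), yields
$$f(J)\le\sum_{i\in S}f(J_i^+)-(|S|-1)(c-\delta)\le h(J)-\sum_{i\in S}c_i+c+M(k+1)\delta.$$
On the other hand, comparing $\mathcal P$ with the partition into singletons and using (i) gives
$$f(J)\ge h(J)-|J|(1+\delta-c).$$
These two bounds imply (9). ∎

**Lemma 8.** *Let $a,a'$ be i.i.d. and finitely valued, and let $\mathcal P(a)$ be a finite family of blocks with rates $z_B>0$. Sample blocks independently with probabilities $\bar z_B=\min\{1,z_B\}$, and put*
$$X_a=\prod_{B\in\mathcal P(a)}\mathbf 1\{B\text{ is sampled}\}/\bar z_B.$$
*For any $[0,1]$-valued $\phi$, the estimate $\mathbb E_a[\phi(a)X_a]$ has mean $\mathbb E_a\phi(a)$ and variance at most*
$$\mathbb E_a\Big[\phi(a)\sum_{\emptyset\ne\mathcal J\subseteq\mathcal P(a)}\frac{\Pr_{a'}[\mathcal J\subseteq\mathcal P(a')]}{\prod_{B\in\mathcal J}z_B}\Big].$$

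*Proof.* Each $X_a$ has mean one. For fixed $a$ and $a'$,
$$\mathrm{Cov}(X_a,X_{a'})=\prod_{B\in\mathcal P(a)\cap\mathcal P(a')}\bar z_B^{-1}-1=\sum_{\emptyset\ne\mathcal J\subseteq\mathcal P(a)\cap\mathcal P(a')}\ \prod_{B\in\mathcal J}(\bar z_B^{-1}-1).$$
Use $0\le\bar z_B^{-1}-1\le1/z_B$ and $\phi(a')\le1$, and average over $a$ and $a'$. ∎

## Appendix B: Proof of Theorem 2

For the upper bound, cut the library into at most $\lceil2uR\rceil$ shards of at most $\lfloor b/(ud)\rfloor$ entries. Store each $u$-tuple of shards in one expert. Any $M$ entries are then covered by at most $k$ experts.

For the lower bound, put
$$q=\lceil M/k\rceil-1,\qquad\kappa=4Mk,\qquad\lambda=\frac R{3072M^3k^4}.$$
Suppose for a contradiction that $T\le\lambda^{q+1}/8$. Then $\lambda\ge1$.

By averaging, there are disjoint sets $D_1,\dots,D_M$ of $\lfloor n/M\rfloor\ge n/(2M)$ entries each, such that the accuracy is at least $1/2$ for $a$ uniform on $\prod_jD_j$. Use this input law from now on. At least a $1/5$ fraction of libraries have accuracy at least $3/8$. We show that each of them has a short description.

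Fix such a library, and let $U(a)\subseteq[T]$ be the set of selected experts. Take partitions $\mathcal P(a)$ and weights $x_B$ from Lemma 9 below, and write $x(\mathcal J)=\prod_{B\in\mathcal J}x_B$. In this appendix, position $j$ is *owned* if some nonempty $\mathcal J\subseteq\mathcal P(a)$ satisfies
$$\Pr_{a'}[\mathcal J\subseteq\mathcal P(a')\mid a'_j=a_j]\ge\kappa^{|\mathcal J|}x(\mathcal J).\tag{11}$$
Since $qk<M$, Lemma 10 shows that all positions are owned with probability at most $1/8$. So for some $j$, the event that the output is correct and $j$ is unowned has probability at least $1/(4M)$. Let $\phi$ be its indicator, and put $F_\alpha=\mathbb E_a[\phi\mid a_j=\alpha]$.

Sample blocks with rates $z_B=2k\kappa x_B$. By Lemma 8, the estimate of $F_\alpha$ has variance at most
$$F_\alpha\big((1+1/(2k))^k-1\big)\le F_\alpha.$$
By Cauchy–Schwarz, the estimate is positive with probability at least $F_\alpha/2$. In that case call $\alpha$ *recoverable*. Some correctly answered input with $a_j=\alpha$ then uses only sampled experts.

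The expected number of recoverable entries is at least $n/(16M^2)$. The expected number of sampled experts is at most
$$k\cdot2k\kappa\cdot3k\lambda=\frac{R}{128M^2}.$$

Describe the library by the following data:

- the index $j$ and the shared block;
- a list of the sampled experts, with names and contents, at a cost of at most $2b$ bits each;
- a list giving, for each recoverable entry, one such input, its selected experts and the router's message, at a cost of at most $d/2$ bits each;
- the values of all other entries.

The stated costs include a continuation bit for each list element, and each list takes one more bit to end. This code is prefix-free. It is decodable because the other arguments of a listed input lie outside $D_j$, and $G$ is injective in argument $j$.

For some outcome of the sampling, the saving over $nd$ bits is at least
$$\frac d2\cdot\frac n{16M^2}-2b\cdot\frac R{128M^2}-b_0-\lceil\log M\rceil-2\ \ge\ \frac{nd}{128M^2}-\lceil\log M\rceil-2\ \ge\ 3.$$
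The last step uses $nd/(128M^2)=24Mk^4\lambda b\ge24M$. By Kraft's inequality, at most a $1/8$ fraction of libraries have such a description. This contradicts the fraction $1/5$. ∎

The greedy merging in the next lemma resembles byte-pair encoding [25].

**Lemma 9.** *Let $U(a)\subseteq[T]$ have at most $k$ elements, and let $\lambda>0$. There are partitions $\mathcal P(a)$ of $U(a)$ and weights $x_B\ge0$ with $\sum_Bx_B\le3k\lambda$ that satisfy the following. Write $w(\mathcal J)=\Pr_a[\mathcal J\subseteq\mathcal P(a)]$. For every $a$, every $B\in\mathcal P(a)$ and every nonempty $\mathcal J\subseteq\mathcal P(a)$,*
$$x_B\ge(\lambda/T)^{|B|},\qquad x(\mathcal J)\ge\lambda w(\mathcal J).\tag{12}$$

*Proof.* Start with partitions into singletons. Set $x_{\{u\}}=\lambda(\Pr[u\in U(a)]+1/T)$, and set all other weights to zero.

While some $\mathcal J$ violates the second inequality, do the following. Add the current value of $\lambda w(\mathcal J)$ to the weight of $B=\bigcup\mathcal J$. Then replace $\mathcal J$ by $B$ in every partition that contains it.

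This preserves $x_B\ge\lambda w(\{B\})$ for every $B$, so a violating family always has at least two blocks. It also preserves the first inequality, because the added weight exceeds $x(\mathcal J)\ge(\lambda/T)^{|B|}$.

Each step lowers $\mathbb E|\mathcal P(a)|$ by at least $w(\mathcal J)>0$. There are finitely many inputs, so the process stops, and the total added weight is at most $k\lambda$. The initial weight is at most $(k+1)\lambda$. ∎

**Lemma 10.** *Let the $a_j$ be independent, and define ownership by (11) with $\kappa=4Mk$. Let $q\ge0$ be an integer, $\lambda\ge1$ and $T\le\lambda^{q+1}$. Then more than $qk$ positions are owned with probability at most $T/\lambda^{q+1}$.*

*Proof.* Suppose more than $qk$ positions are owned. Choose a witness for each, and join two positions when their witnesses share a block. Different components use disjoint sets of experts. So some component has $\nu$ positions and uses $\ell\ge1$ experts, with $\nu\ge q\ell+1$.

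List this component as a *chain* $(j_i,\alpha_i,\mathcal J_i)_{i\le\nu}$, where $\alpha_i=a_{j_i}$ and $\mathcal J_i$ is the witness. Choose the order so that
$$\mathcal I_i=\mathcal J_i\cap(\mathcal J_1\cup\dots\cup\mathcal J_{i-1})$$
is nonempty for $i\ge2$. Put $\mathcal I_1=\emptyset$ and $w(\emptyset)=1$. By (12),
$$\prod_ix(\mathcal J_i)=x\Big(\bigcup_i\mathcal J_i\Big)\prod_{i\ge2}x(\mathcal I_i)\ge\Big(\frac\lambda T\Big)^{\ell}\lambda^{\nu-1}\prod_iw(\mathcal I_i)\ge\frac{\lambda^{q+1}}T\prod_iw(\mathcal I_i).$$
By independence and (11), the probability that a random input has the entries specified by this chain is
$$\prod_i\Pr[a_{j_i}=\alpha_i]\le\frac T{\lambda^{q+1}}\prod_i\frac{\Pr[a_{j_i}=\alpha_i,\ \mathcal J_i\subseteq\mathcal P(a)]}{\kappa^{|\mathcal J_i|}\,w(\mathcal I_i)}.\tag{13}$$

We sum (13) over all chains that arise from some input. Fix the first $i-1$ triples. There are at most $M$ choices of $j_i$, and summing over $\alpha_i$ turns the numerator into $w(\mathcal J_i)$. Since $|\mathcal P(a)|\le k$, every $\mathcal I$ satisfies
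$$\sum_{\mathcal J\supseteq\mathcal I}\kappa^{-|\mathcal J|}w(\mathcal J)\le w(\mathcal I)\,\kappa^{-|\mathcal I|}(1+1/\kappa)^k.$$
For $i\ge2$, the family $\mathcal I_i$ is a nonempty subset of at most $k$ earlier blocks. So the $i$-th factor sums to at most
$$M\big((1+1/\kappa)^k-1\big)(1+1/\kappa)^k\le\frac{Mk}\kappa\,e^{2k/\kappa}\le\frac12.$$
The first factor sums to at most $M((1+1/\kappa)^k-1)\le1/2$. A union bound over all chains gives probability at most $(T/\lambda^{q+1})\sum_{\nu\ge1}2^{-\nu}=T/\lambda^{q+1}$. ∎

## Appendix C: Proofs of the Corollaries

**Proof of Corollary 3.** Each size is at most $1/\tau+o(1)$ and tends to $1/\tau$ in probability. Take $\beta=(1-\gamma/2)/\tau$, so that $b_0\le bT^\beta$ eventually. Choose $\varepsilon$ with
$$\beta+\varepsilon<1/\tau,\qquad q/\tau<1-\varepsilon,\qquad(q+1)/\tau>1+\varepsilon.$$
Then Theorem 1(a) gives $|A|\le Q$ with probability $1-o(1)$.

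Condition on $(\hat y,A,V)$ and consider the label of $V^A$.

- For the product, it is uniform whenever $A\ne[M]$.
- For the tuple, it equals $\hat y$ with probability at most $|\Sigma|^{-(M-|A|)}$.
- For the sum, it has variance $1-|A|/M$.

These facts give the lower bounds on error. For real predictions, first clip to $[-\sqrt M,\sqrt M]$ and round to an arbitrarily fine fixed grid.

For attainment, apply Theorem 1(b) with $\beta=0$ and $A=[Q]$. The $M$ entries are distinct with probability $1-o(1)$, so the best prediction from $V_1,\dots,V_Q$ achieves the stated limits. ∎

**Proof of Corollary 4.** The variables $\log_n\mathrm{rk}_j(a_j)$ converge jointly to independent uniform variables $\xi_j$ on $[0,1]$. So the sizes converge to $\xi_j/\tau$.

Apply Theorem 1(a) with $\beta=\varepsilon$. The positions left out of a packing have total size at most $2M\varepsilon$. Thus $A=[M]$ requires all sizes to fit into $k$ bins of capacity $1+(2M+1)\varepsilon$. When $A\ne[M]$, the resampled product is uniform.

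Conversely, apply Theorem 1(b) with $\beta=0$. It answers every input whose sizes fit into $k$ bins of capacity $1-\varepsilon$. On other inputs, guess uniformly.

The least possible maximum bin load of the $\xi_j$ equals one of finitely many nonempty subset sums, so its law has no atoms. Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 5.** For the lower bound we may assume $\eta<\tau$. At most $km$ experts are ever rewritten. Hash all experts independently and uniformly into $km$ buckets. The probability that some bucket receives more than $\lceil\log R\rceil$ rewritten experts is at most $km/\lceil\log R\rceil!=o(1)$.

Form a new model whose experts are the buckets. Each bucket lists the names and contents of its rewritten experts, truncated on overflow. The hash and the initialization do not depend on $Z$, so they can be built into the forward pass. One activation of a bucket then simulates one activation of an original expert.

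The new model has $R^{\eta+o(1)}$ experts of $bR^{o(1)}$ bits each, and agrees with the original with probability $1-o(1)$. Corollary 3 applies with $\eta$ in place of $\tau$.

For the upper bound, put $q=\lfloor\min\{\tau,\eta\}\rfloor$ and choose $\tau_1$ with $q<\tau_1<\min\{\tau,\eta\}$. Use the construction of Theorem 1(b) with $T_1=\lceil R^{\tau_1}\rceil$ experts, $\beta=0$ and $A=[\min\{M,kq\}]$. It has at most $T_1b$ storage slots. For each training example, write the labelled values into the slots that the example uses. This is one sparse update.

Let $p_s$ be the probability that a given position uses slot $s$. The probability that this position of a test input meets an unwritten slot is at most
$$\sum_sp_s(1-p_s)^m\le T_1b/m=o(1).$$
So the trained model agrees with the construction with probability $1-o(1)$. ∎
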